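# Absolute value reformulations of EVLCPs without nesting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known absolute value reformulations of the extended vertical linear complementarity problem (EVLCP) with $s+1\ge 3$ blocks use either auxiliary variables or nested absolute values. We show that neither is necessary: for every $s$, EVLCP is equivalent to an explicit equation in the original unknown in which no absolute value contains another. Such an equation needs $2^{\Theta(s)}$ terms. The best possible distortion of its residual, relative to the natural residual, has infimum exactly $s$. For $s\ge2$ its residual has spurious local minimizers on some uniquely solvable problems. With two levels of absolute values, all three defects disappear at size $O(s^2\log^2 s)$, which is optimal up to the logarithmic factor. Both reformulations yield fixed-time stable dynamical models.

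## 1 Introduction

Given $A_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$ for $j=0,\dots,s$, EVLCP asks for $x\in\mathbb R^n$ with
$$r(x):=\min\{A_0x+q_0,\dots,A_sx+q_s\}=0,\tag{1.1}$$
the minimum being taken componentwise. It contains the vertical problem of Cottle and Dantzig [3]. Gowda and Sznajder [5, 14] proved that it is uniquely solvable for all $q_j$ exactly when $(A_0,\dots,A_s)$ has the *row W-property*. This means that all matrices whose $i$-th row is, for each $i$, the $i$-th row of some $A_j$ have nonzero determinants of one sign.

For $s=1$, the identity $2\min\{a,b\}=a+b-|a-b|$ turns (1.1) into an absolute value equation. For larger $s$, Mezzadri [8] obtains a modulus formulation with auxiliary variables. He and Vong [7] avoid these by iterating the identity, which nests absolute values to depth $s$. Wei, Lin, Chen, Yu and Han [15] study the resulting nested equations in their own right, under the name NGAVE. They derive a solvability condition, an error bound and a fixed-time stable dynamical model.

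How much nesting is needed to reproduce the minimum *as a function* is known from work on ReLU networks. One level is insufficient for three arguments (Mukherjee and Basu [9]; see also [10]). After progress by Bakaev et al. [1], Brunck et al. [2] proved that two levels always suffice. Zimmermann [16] gives such a representation of size $2^{O(s\log s)}$.

An equation, however, only has to reproduce the *zero set* of the minimum. For two arguments this freedom is the subject of the theory of NCP-functions [13]. It suggests a question about the equations of [15] which, to our knowledge, has not been considered: **is the nesting necessary?** That is, can (1.1) be written as
$$Cx+d+\sum_{k=1}^N c_k\,|C_kx+d_k|=0,\qquad c_k\in\mathbb R,\tag{1.2}$$
where $(C,d)$ and all $(C_k,d_k)$ are fixed linear combinations of the pairs $(A_j,q_j)$?

We show that it can, and we measure the cost.

- A reformulation (1.2) exists for every $s$. The least $N$ lies between $2^{s+1}-s-2$ and $(3^{s+1}-1)/2$ (Theorem 1).
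- The infimum of the distortion between its residual and $r$ is exactly $s$ (Theorem 2).
- For $s\ge2$, no such reformulation has an injective residual map on all problems with the row W-property (Theorem 3).
- Two levels give injectivity and distortion $1+\epsilon$ with $O_\epsilon(s^2\log^2s)$ absolute values. Injectivity at this depth requires $s(s+1)/6$ of them (Theorem 4).

The main tools are classical: mixed differences, the Fourier integral for $|t|$, and the cosine transform. Our lower bounds on size freeze most variables so that absolute values become linear. This idea comes from Safran, Reichman and Valiant [11] and Safran [10], who use it for the maximum function.

Section 2 contains definitions and auxiliary results. Section 3 treats reformulations without nesting. Section 4 treats two levels and the dynamical model. Section 5 gives examples, and Section 6 concludes.

**Notations.** We write $J=\{0,\dots,s\}$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. For $w\in\mathbb R^J$, $\min w$ is its smallest entry, and $w_S$ is $w$ with the entries outside $S\subseteq J$ replaced by zero. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. *Homogeneous* means positively homogeneous of degree one, and *nondecreasing* means nondecreasing in each variable.

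## 2 Preliminaries

We count absolute values as in the abs-normal form [6], so that a repeated subexpression counts once.

**Definition 2.1.** A *scheme of size $N$* consists of functions $\chi_k=|\ell_k(w,\chi_1,\dots,\chi_{k-1})|$, $1\le k\le N$, and an output $\psi=\ell(w,\chi_1,\dots,\chi_N)$, where $\ell$ and the $\ell_k$ are affine. The *level* of $\chi_k$ is one more than the largest level occurring in $\ell_k$, the entries of $w$ having level zero. The *depth* is the largest level. A function is *flat* if it has a scheme of depth at most one.

A flat homogeneous function equals its directional derivative at the origin. Hence it has the form $b^\top w+\sum_kc_k|a_k^\top w|$.

**Definition 2.2.** The output $\psi$ of a scheme on $\mathbb R^J$ is a *C-function* if
$$\psi(w)=0\iff\min w=0 .$$
Applying $\psi$ row by row gives the equation $\Psi(x):=\psi(A_0x+q_0,\dots,A_sx+q_s)=0$, which is equivalent to (1.1).

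The *distortion* of $\psi$ is $\sup\theta/\inf\theta$, where $\theta(w)=|\psi(w)|/|\min w|$ for $\min w\neq0$. We call $\psi$ *regular* if $\Psi$ is injective for all $n$, all $q_j$, and all $(A_0,\dots,A_s)$ with the row W-property.

Flat C-functions give equations of the form (1.2). The distortion is the factor lost when a two-sided error bound in terms of $\|r\|$ is transferred to $\|\Psi\|$. By connectedness, a C-function has constant sign on each of the sets $\{\min w>0\}$ and $\{\min w<0\}$.

For $f:\mathbb R^J\to\mathbb R$, define the mixed difference
$$Pf(w)=\sum_{S\subseteq J}(-1)^{|J\setminus S|}f(w_S).$$
If $f$ is flat, so is $Pf$. Pairing $S$ with $S\cup\{j\}$ shows that $Pf=0$ whenever $f$ does not depend on some $w_j$. It also gives
$$|Pf(w)|\le2^s\operatorname{Lip}(f)\min_j|w_j|.\tag{2.1}$$

**Lemma 2.1.** Let $\psi$ be a C-function and let $S\subseteq J$ with $|S|\ge2$. There is a point $\bar w\ge0$, vanishing exactly on $S$, for which
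$$\psi_S(v)=\lim_{t\downarrow0}t^{-1}\psi(\bar w+tv),\qquad v\in\mathbb R^S,$$
is a homogeneous C-function with the following property. A scheme for $\psi_S$ arises from that of $\psi$ by deleting constants and replacing some absolute values by plus or minus their arguments. A term $|a^\top w+b|$ of level one keeps its absolute value only if $\operatorname{supp}a\subseteq S$.

*Proof.* Choose the positive entries of $\bar w$ so that an argument $a^\top w+b$ of level one vanishes at $\bar w$ only if $b=0$ and $\operatorname{supp}a\subseteq S$. This excludes only finitely many hyperplanes.

For small $t>0$ we have $\psi(\bar w+tv)=t\psi_S(v)$ and $\min(\bar w+tv)=t\min v$. So $\psi_S$ has the required zero set. Finally, the directional derivative of $|g|$ at $\bar w$ is $|g'|$ if $g(\bar w)=0$, and $\pm g'$ otherwise. ∎

**Lemma 2.2.** Let $\psi$ be a C-function.

(i) If $\psi$ is regular, then $\psi$ or $-\psi$ is nondecreasing.

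(ii) If $\psi$ is homogeneous and nondecreasing, then it is regular. In fact, under the row W-property, $\Psi$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$.

*Proof.* (i) We may assume that $\psi<0$ on $\{\min w<0\}$. Positive numbers have the row W-property for $n=1$, so $t\mapsto\psi(w+ta)$ is injective for all $w$ and all $a>0$. It is negative for very negative $t$ and vanishes at a larger $t$. Hence it is increasing. Now let $a\to e_j$.

(ii) The gradients of the full-dimensional linear pieces of $\psi$ are nonnegative. They are nonzero because the zero set has no interior. Their convex hull $\Gamma$ is therefore a compact subset of $\mathbb R^J_+\setminus\{0\}$.

By the mean value theorem,
$$\Psi(x)-\Psi(y)=\Big(\sum_jD_jA_j\Big)(x-y),$$
where the $D_j$ are diagonal and $((D_j)_{ii})_{j\in J}\in\Gamma$ for every $i$. Expanding the determinant by rows shows that $\sum_jD_jA_j$ is nonsingular. Compactness gives $\|\Psi(x)-\Psi(y)\|\ge c\|x-y\|$ for some $c>0$. The image of $\Psi$ is thus closed, and it is open by invariance of domain. ∎

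**Lemma 2.3.** Let $h$ be even, homogeneous and $C^\infty$ on $\mathbb R^J\setminus\{0\}$. Then $\operatorname{Lip}(f-h)$ can be made arbitrarily small with $f$ flat and homogeneous.

*Proof.* Every even $C^\infty$ function on the unit sphere is the cosine transform of a continuous function [12, Section 3.5]. That is, $h(w)=\int|a^\top w|\,\varrho(a)\,da$ with $\varrho$ continuous on the sphere.

Partition the sphere into finitely many cells $U_k$ of diameter at most $\tau$, pick $a_k\in U_k$, and put $f(w)=\sum_k|a_k^\top w|\int_{U_k}\varrho$. For almost every unit vector $w$,
$$\nabla f(w)-\nabla h(w)=\sum_k\int_{U_k}\big(a_k\operatorname{sign}(a_k^\top w)-a\operatorname{sign}(a^\top w)\big)\varrho(a)\,da .$$
The two signs differ only where $|a^\top w|\le\tau$, which is a set of measure $O(\tau)$. So the difference is $O(\tau)$, uniformly in $w$. ∎

## 3 The flat reformulation of EVLCP

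**Theorem 1.** For every $s\ge1$, the function
$$\psi(w)=-\sum_{\varepsilon\in\{-1,0,1\}^J}\Big(-\frac12\Big)^{|\operatorname{supp}\varepsilon|}|\varepsilon^\top w|\;+\;2^{s}\sum_{j\in J}\big(w_j-|w_j|\big)\tag{3.1}$$
has the same sign as $\min w$ at every point. It is a flat C-function of size at most $(3^{s+1}-1)/2$. Conversely, every scheme of depth one for a C-function has size at least $2^{s+1}-s-2$.

*Proof.* Write $\psi=Q-2^{s+1}\sum_jw_j^-$. We have
$$\prod_{j\in J}(1-\cos tw_j)=\sum_\varepsilon\Big(-\frac12\Big)^{|\operatorname{supp}\varepsilon|}\cos(t\,\varepsilon^\top w),$$
and setting $t=0$ shows that the coefficients sum to zero. Since $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$, it follows that
$$Q(w)=\frac2\pi\int_0^\infty\prod_{j\in J}(1-\cos tw_j)\,\frac{dt}{t^2}.$$
Thus $Q(w)>0$ if no entry of $w$ vanishes. Bounding all factors but one by $2$ gives $0\le Q(w)\le2^s|w_j|$ for every $j$. Hence $\psi$ is positive when $\min w>0$, zero when $\min w=0$, and negative when $\min w<0$. The distinct absolute values in (3.1) correspond to the pairs $\pm\varepsilon\ne0$.

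Now let $\psi$ be any flat C-function, and let $|S|\ge2$. The function $\psi_S$ of Lemma 2.1 vanishes at all vertices of $[0,1]^S$ except $\mathbf 1$. With $P$ acting in the variables $S$, this gives $P\psi_S(\mathbf 1)=\psi_S(\mathbf 1)\ne0$.

But $P$ annihilates linear functions and every $|a^\top v|$ with $\operatorname{supp}a\subsetneq S$. So the scheme of $\psi$ contains a term with support exactly $S$. There are $2^{s+1}-s-2$ such sets $S$. ∎

We next determine how closely a flat residual can follow $r$.

**Theorem 2.** Every flat C-function has distortion at least $s$. For every $0<\delta<1/2$ there is a flat homogeneous C-function of the form
$$\psi(w)=\theta(w)\min w,\qquad 1-2\delta\le\theta(w)\le s+2\delta .$$

*Proof.* **Lower bound.** Passing to $\psi_J$ does not increase the distortion, so we may assume that $\psi$ is homogeneous. Then $\psi(w)-\psi(-w)$ is linear. Since $\psi$ vanishes at $e_1,\dots,e_s$ and at their sum,
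$$\psi(-e_1-\dots-e_s)=\psi(-e_1)+\dots+\psi(-e_s).$$
All points in this identity have minimum $-1$, and all values have the same sign. So the distortion is at least $s$.

**Upper bound.** We construct a function $G_J$ to replace $Q$, show that it is the mixed difference of a smooth function, and then apply Lemma 2.3.

*Step 1: the target.* For $T\subseteq J$ define $g_T(u)$ as follows, for vectors $u$ whose nonzero entries have distinct moduli. Put $g_\emptyset=0$ and $g_{\{j\}}(u)=|u_j|/2$.

For $|T|\ge2$, put $g_T(u)=0$ if $u_j=0$ for some $j\in T$. Otherwise let $a,b\in T$ index the smallest and second smallest modulus. Put $g_T(u)=|u_a|$ if the sign of $u_a$ is shared by $u_b$ and by every $u_j$ with $j\in T$ and $\delta|u_j|<|u_a|$. In all other cases put $g_T(u)=0$.

Let $\xi_0,\dots,\xi_s$ be independent random variables with a common $C^\infty$ density supported in $[1-\delta,1]$. Define
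$$G_T(w)=\mathbb E\,g_T(u),\qquad u_j=\xi_jw_j .$$
Each $G_T$ is even and homogeneous, and depends only on $w_T$. With $\mu=\min_j|w_j|$, we have:

- (a) $0\le G_J(w)\le\mu$.
- (b) $G_J(w)\ge(1-\delta)\mu$ if $w\ge0$ or $w\le0$.
- (c) $G_J(w)\le\delta|w_j|$ if $w_j$ is the only negative entry of $w$.

The first two are immediate. For (c), $g_J(u)\ne0$ forces $a\ne j$, since $u_a$ and $u_b$ have the same sign. It then forces $|u_a|\le\delta|u_j|$.

*Step 2: local structure.* Let $\bar w\in\mathbb R^J$ and $Z=\{j:\bar w_j=0\}$. We claim that $G_T-G_{T\cap Z}$ is $C^\infty$ near $\bar w$ for every $T$. For $w$ near $\bar w$, we always have $|u_i|<\delta|u_j|$ when $i\in Z$ and $j\notin Z$. There are three cases.

- If $T\cap Z=\emptyset$, integrating with respect to $u_T$ moves the dependence on $w$ into the smooth density. So $G_T$ is smooth near $\bar w$.
- If $|T\cap Z|\ge2$, then $g_T(u)=g_{T\cap Z}(u)$, and the difference vanishes.
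- If $T\cap Z=\{a\}$ and $T\ne\{a\}$, then $g_T(u)=\frac12|u_a|+\frac12u_a\operatorname{sign}u_b$, where $b$ depends only on $u_{T\setminus\{a\}}$. Hence
$$G_T(w)-G_{\{a\}}(w)=\tfrac12\,w_a\,\mathbb E[\xi_a]\,\mathbb E[\operatorname{sign}u_b],$$
and the last factor is smooth as in the first case.

The case $T=\{a\}\subseteq Z$ is trivial, so the claim holds.

*Step 3: flattening.* Put $h=\sum_{T\subseteq J}(-1)^{|J\setminus T|}G_T$. Near any $\bar w\ne0$, Step 2 shows that $h$ differs by a smooth function from $\sum_T(-1)^{|J\setminus T|}G_{T\cap Z}$. This sum is zero, as one sees by pairing $T$ with $T\cup\{j\}$ for a fixed $j\notin Z$. So $h$ is smooth away from the origin.

Moreover $Ph=G_J$. Indeed, $PG_T=0$ for $T\ne J$, and $PG_J=G_J$ by (a). Lemma 2.3 and (2.1) therefore give a flat homogeneous $f$ with $|Pf-G_J|\le\delta\mu$. Define
$$\psi=Pf-\sum_jw_j^-,\qquad \psi_0=G_J-\sum_jw_j^- .$$
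Then $\psi$ is flat. With $\omega=|\min w|\ge\mu$, we have $|\psi-\psi_0|\le\delta\omega$.

*Step 4: the ratio.* Let $k$ be the number of negative entries of $w$.

- If $k=0$, then (a) and (b) give $(1-\delta)\omega\le\psi_0\le\omega$.
- If $k=1$, then (a) and (c) give $(1-\delta)\omega\le-\psi_0\le\omega$.
- If $2\le k\le s$, then $\omega+\mu\le\sum_jw_j^-\le s\omega$. So (a) gives $\omega\le-\psi_0\le s\omega$.
- If $k=s+1$, then $\omega+\mu\le\sum_jw_j^-\le s\omega+\mu$. So (a) and (b) give $\omega\le-\psi_0\le(s+\delta)\omega$.

The stated bounds on $\theta$ follow. ∎

The third cost of flatness comes from a rigidity property in three variables.

**Lemma 3.1.** Let $f$ be flat and homogeneous on $\mathbb R^3$. If $f$ vanishes on the boundary of $\mathbb R^3_+$ and is nondecreasing on $\mathbb R_+^3$, then $f=0$ on $\mathbb R^3_+$.

*Proof.* On $\mathbb R^3_+$ write $f(w)=b^\top w+\sum_kc_k|a_k^\top w|$, where $c_k\ne0$, the $a_k$ are pairwise nonparallel, and each $a_k$ has entries of both signs. If the sum is empty, then $b=0$ and we are done.

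Otherwise, after permuting coordinates, $a_1^\top\bar w=0$ for some $\bar w=(\bar w_1,\bar w_2,0)$ with $\bar w_1,\bar w_2>0$. Let $g$ be the directional derivative of this expression at $\bar w$. Then $g$ is nondecreasing on the half-space $\{v_3\ge0\}$.

The function $g$ is a linear function plus terms $c_k|a_k^\top v|$ with $a_k^\top\bar w=0$, and $g(\bar w)=f(\bar w)=0$. Hence $g(v+t\bar w)=g(v)$ for all real $t$. For $v_3\ge0$ and large $t$,
$$v_3e_3-t\bar w\le v\le v_3e_3+t\bar w .$$
Monotonicity now gives $g(v)=v_3\,g(e_3)$.

Thus $f$ is linear on a neighbourhood of $\bar w$ in $\mathbb R^3_+$. The plane $a_1^\top w=0$ passes through the interior of this neighbourhood, and $f$ is not differentiable at generic points of that plane. This is a contradiction. ∎

**Theorem 3.** Let $s\ge2$ and let $\psi$ be a flat C-function. There is an EVLCP with $n=1$ and all $A_j>0$ for which $|\Psi|$ has a local minimizer that is not a solution. In particular, $\psi$ is not regular.

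*Proof.* Replacing $\psi$ by $-\psi$ if necessary, assume that $\psi>0$ on the open orthant. If $\psi$ were nondecreasing on $\mathbb R_+^J$, then $\psi_S$ with $|S|=3$ would contradict Lemma 3.1. By continuity there are therefore vectors $0<w<w'$ with $\psi(w)>\psi(w')$.

Take $q_j=w_j$ and $A_j=w_j'-w_j$. On $[0,\infty)$ the function $\Psi$ is positive and piecewise affine with finitely many pieces, so it attains its minimum there. Since $\Psi(1)<\Psi(0)$, it does so at a positive $x$. ∎

**Remark 3.1.** Theorem 1 does not extend to all the nested equations of [15]. For $s=3$, their general form in each row is
$$y_0+|y_1|+\big|y_2+|y_3|\big|+\Big|y_4+|y_5|+\big|y_6+|y_7|\big|\Big|=0 .$$
Suppose that a flat function of $y_0,\dots,y_7$ had this zero set. Substitute $(z-1,y,0,0,-1,0,u,v)$ and take the directional derivative at the origin. This gives a flat homogeneous $f(z,y,u,v)$ with zero set
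$$z+|y|=\big|u+|v|\big| .$$
That set contains the basis $(0,1,1,0)$, $(0,-1,1,0)$, $(0,1,0,1)$, $(1,1,1,1)$ together with its negatives. The odd part of $f$ is linear, so it vanishes and $f$ is even. However, the set contains $(1,0,1,0)$ and not its negative.

## 4 The two-level reformulation and the dynamical model

The two-level representation of the minimum in [2] is regular, but the construction in [16] has size $2^{O(s\log s)}$. If only the zero set and regularity are to be kept exactly, nearly quadratic size suffices.

**Theorem 4.** Let $s\ge2$ and $0<\epsilon\le1/2$. There is a regular homogeneous C-function $\psi=\theta\min w$ with $|\theta-1|\le\epsilon$ which has a scheme of depth two and size
$$O\big(\epsilon^{-2}s^2\log s\,\log(s/\epsilon)\big).$$
Every scheme of depth two for a regular C-function has size at least $s(s+1)/6$.

*Proof.* **Lower bound.** By Lemma 2.2(i) we may assume that $\psi$ is nondecreasing. Let $|S|=3$, and suppose that no argument of level one has its support inside $S$ and of cardinality at least two. On $\mathbb R^S_+$, all these terms become linear in the scheme of $\psi_S$. So $\psi_S$ agrees there with a flat homogeneous function, contrary to Lemma 3.1.

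Thus every triple contains such a support. One support lies in at most $s-1$ triples, so the size is at least $\binom{s+1}3/(s-1)=s(s+1)/6$.

**Upper bound.** It suffices to obtain $\theta=1+O(\epsilon)$. All implied constants below are absolute. For a sufficiently small absolute constant $c_0>0$, put
$$m=s+1,\quad p=\epsilon^{-1}\ln m\ge2,\quad\eta=c_0\epsilon/p,\quad Y=(m/\eta)^2,\quad\delta=Y^{-3}.$$
Let $\nu\in\{p,-p\}$ and $\tau=1/\nu-1\in[-\frac32,-\frac12]$. For $v>0$ put
$$M_\nu(v)=\Big(\sum_kv_k^\nu\Big)^{1/\nu},\qquad y_i=\sum_k(v_k/v_i)^\nu\ge1 .$$
Then
$$\sum_i\frac1{y_i}=1,\qquad\Big(\frac{v_j}{v_i}\Big)^{\nu}=\frac{y_i}{y_j},\qquad v_iy_i^\tau=\frac{M_\nu}{y_i}.\tag{4.1}$$
In particular $M_\nu=\sum_iv_iy_i^\tau$. We replace the two power functions in this identity by piecewise linear ones.

*Step 1: interpolants.* Let $\gamma\le-1/2$ or $\gamma\ge2$, and let $0<d\le1/2$. Choose $O(\eta^{-1}\log(1/d))$ positive nodes at which $x^\gamma$ runs geometrically from $d$ to $1/d$, with ratio at most $(1+\eta)^{1/3}$.

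Let $\pi_{\gamma,d}$ interpolate $x^\gamma-d$ linearly between the nodes. Continue it by zero beyond the node where it vanishes, and with its last slope beyond the opposite end. By convexity it is a positive combination of functions $(\xi-x)^+$ if $\gamma<0$, and of functions $(x-\xi)^+$ if $\gamma>0$, with $\xi>0$.

Both $x^\gamma$ and $x^{\gamma-1}$ vary by a factor of at most $1+\eta$ between neighbouring nodes. Hence, for $x>0$ and either one-sided derivative,
$$\min\{x^\gamma,1/d\}-d\le\pi_{\gamma,d}(x)\le(1+\eta)x^\gamma,\qquad\pi'_{\gamma,d}(x)=\vartheta\,\gamma x^{\gamma-1},\quad0\le\vartheta\le1+\eta.\tag{4.2}$$
Here $\vartheta\ge1-\eta$ if $d<x^\gamma<1/d$, and $\vartheta=0$ if $x^\gamma<d$.

*Step 2: the scheme.* Set
$$\phi=\pi_{\nu,Y^{-7}},\qquad K=\tfrac12\big(\pi_{\tau,\delta}+\pi_{\tau,2\delta}\big).$$
The function $K$ vanishes on $[Z,\infty)$, where $Z=\delta^{1/\tau}\le Y^6$. Write $\phi(x)=\sum_l\beta_l(\pm(x-\xi_l))^+$ and $K(z)=\sum_t\beta'_t(\zeta_t-z)^+$. On all of $\mathbb R^J$ define
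$$H_\nu(v)=\sum_i\sum_t\beta'_t\Big(\zeta_tv_i-\sum_k\sum_l\beta_l\big(\pm(v_k-\xi_lv_i)\big)^+\Big)^+ .$$
This scheme has depth two and size $O(m^2\eta^{-1}\log Y)$, which is within the stated bound.

The $i$-th summand is zero if $v_i\le0$. If $v_i>0$, it equals
$$v_iK(z_i),\qquad z_i=\sum_k\phi(v_k/v_i)\ge\phi(1)\ge\tfrac12 .$$
For $\nu=-p$ we have $\phi>Z$ on $(-\infty,0]$, so $H_{-p}$ vanishes outside the open orthant. For $\nu=p$ we have $\phi=0$ on $(-\infty,0]$, so $H_p(v)=H_p(v^+)$.

*Step 3: values.* Let $v>0$. Call $i$ *active* if $z_i\le Z$, and *main* if $y_i\le Y$. The indices that are not main carry total weight $\sum1/y_i\le m/Y\le\eta$.

By (4.2), $z_i\le(1+\eta)y_i$ for every $i$. If $i$ is active, then each $\phi(v_k/v_i)$ is at most $Y^6$, and (4.2) gives
$$(v_k/v_i)^\nu<Y^7\ \text{ for all }k,\qquad z_i\ge y_i-mY^{-7}\ge(1-\eta)y_i.\tag{4.3}$$
If $i$ is main, then $z_i^\tau\ge(2Y)^{-3/2}\ge2\delta/\eta$. So $i$ is active and $K(z_i)=(1+O(\eta))y_i^\tau$.

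For every other $i$ we have $0\le K(z_i)\le(1+O(\eta))y_i^\tau$. Now (4.1) yields
$$H_\nu(v)=(1+O(\eta))M_\nu(v).\tag{4.4}$$

*Step 4: derivatives.* Fix $j$ and take the right derivative in $v_j$, reading $K'$ and $\phi'$ as the appropriate one-sided derivatives. For $i\ne k$, define $\alpha_{ik}$ by
$$K'(z_i)\,\phi'(v_k/v_i)=\alpha_{ik}\,\tau\nu\,y_i^{\tau-1}(v_k/v_i)^{\nu-1}.$$
The chain rule, (4.1) and $\tau\nu=1-\nu$ give
$$\partial_jH_\nu=K(z_j)+(1-\nu)\,y_j^\tau\Delta_j,\qquad\Delta_j=\sum_{i\ne j}\frac{\alpha_{ij}-\alpha_{ji}}{y_i}.\tag{4.5}$$
From (4.2) and (4.3) we obtain four estimates.

- Always $0\le\alpha_{ik}\le1+O(\eta)$, and $\alpha_{ik}=0$ if $i$ is not active.
- If $i$ is main and $k$ is active, then $\alpha_{ik}\ge1-O(\eta)$. Here (4.3), applied to both indices, gives $Y^{-7}<(v_k/v_i)^\nu<Y^7$.
- If $z_j^\tau<2\delta$, then $\alpha_{ji}\le\frac12+O(\eta)$, because $\pi_{\tau,2\delta}'(z_j)=0$.
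- If $z_j^\tau\ge2\delta$, then $K(z_j)\ge\frac12(z_j^\tau-\delta)\ge\frac15y_j^\tau$.

Let $\nu=-p$. If $j$ is not active, then $\Delta_j\ge0$. If $j$ is active and $z_j^\tau<2\delta$, then $j$ is not main, and $\Delta_j\ge\frac12-O(\eta)\ge0$. If $z_j^\tau\ge2\delta$, then $\Delta_j\ge-O(\eta)$, so (4.5) is at least $y_j^\tau(\frac15-O(p\eta))\ge0$. Thus $H_{-p}$ is nondecreasing on the open orthant. It is nonnegative and vanishes elsewhere, so it is nondecreasing on $\mathbb R^J$.

Let $\nu=p$. If $j$ is main, then $\Delta_j\le O(\eta)$, and (4.5) is nonnegative as before. Otherwise $\Delta_j\le2$ and $y_j^\tau\le Y^{-1/2}=\eta/m$. Thus $H_p(v)+(2p\eta/m)\sum_jv_j$ is nondecreasing on the open orthant, and by continuity on the closed one.

*Step 5: assembly.* Define
$$\psi(w)=H_{-p}(w)-H_p(-w)-\frac{2p\eta}m\sum_jw_j^- .$$
This function is homogeneous and nondecreasing. Since $m^{1/p}=e^\epsilon$, the quantities $M_{-p}$ and $M_p$ are within a factor $e^\epsilon$ of the minimum and the maximum, respectively. The last term has modulus at most $2c_0\epsilon|\min w|$.

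By (4.4), extended by continuity to the closed orthant, $\psi(w)=(1+O(\epsilon))\min w$ everywhere. Regularity follows from Lemma 2.2(ii). ∎

We now turn to the dynamical model of [15], whose time scaling is that of [4]. With $\Psi$ in place of the nested residual, it reads
$$\frac{dx}{dt}=-\big(\rho_1\|g(x)\|^{\lambda_1-1}+\rho_2\|g(x)\|^{\lambda_2-1}\big)g(x),\qquad g=B^\top\Psi.\tag{4.6}$$
Here $\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$, and the right-hand side is zero where $g=0$.

**Theorem 5.** Let $\psi=\theta\min w$ be a C-function with $0<\alpha\le\theta\le\beta$. Let $x_*$ solve (1.1), let $B$ be nonsingular, and suppose that
$$\|r(x)-B(x-x_*)\|\le\kappa\|B(x-x_*)\|\ \text{ for all }x,\qquad\kappa<\kappa_0:=\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}.\tag{4.7}$$
Put $c=(\kappa_0-\kappa)\alpha\,\sigma_{\min}(B)^2$ and $L=2\beta\|B\|^2$. Then $x_*$ is a stable equilibrium of (4.6), and every trajectory reaches it no later than
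$$T_{\max}=\frac{L^{1-\lambda_1}}{\rho_1c\,(1-\lambda_1)}+\frac1{\rho_2c^{\lambda_2}(\lambda_2-1)} .$$

*Proof.* Write $\Psi=\Theta r$ with $\Theta$ diagonal and $\alpha I\preceq\Theta\preceq\beta I$. Put $u=B(x-x_*)$ and $R=\|x-x_*\|$. Since $(\Theta-\alpha I)(\beta I-\Theta)\succeq0$, we have the Kantorovich inequality
$$(\alpha+\beta)\,u^\top\Theta u\ge\|\Theta u\|^2+\alpha\beta\|u\|^2\ge2\sqrt{\alpha\beta}\,\|\Theta u\|\,\|u\| .$$
Therefore
$$(x-x_*)^\top g=u^\top\Theta u+(\Theta u)^\top(r-u)\ge(\kappa_0-\kappa)\|\Theta u\|\,\|u\|\ge cR^2 .$$
In particular $\|g\|\ge cR$, and (4.7) gives $\|g\|\le LR$.

The vector field is continuous, and locally Lipschitz away from $x_*$. Along a trajectory with $R>0$,
$$\frac{dR}{dt}\le-\rho_1cL^{\lambda_1-1}R^{\lambda_1}-\rho_2c^{\lambda_2}R^{\lambda_2}.$$
So trajectories exist for all $t\ge0$, are unique, and stay at $x_*$ once they reach it. Integrating with the second term while $R\ge1$, and with the first while $R\le1$, gives $T_{\max}$. ∎

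**Remark 4.1.** Absorb the diagonal scaling of [15] into $(A_0,q_0)$. The nested residual of that paper is then
$$-2^sr(x)=B_0x+b_0+N(x),$$
where $N$ is the sum of the nested terms. By [15, Lemma 3.1], $N$ has Lipschitz constant at most $\Lambda=\sum_{i,j}\|B_i^j\|$. The hypothesis in [15] is $\Lambda<\sigma_{\min}(B_0)$. It implies the first inequality in (4.7) with $B=-2^{-s}B_0$ and $\kappa=\Lambda/\sigma_{\min}(B_0)<1$.

The function of Theorem 4, with $\epsilon$ small enough, therefore gives fixed-time stability under the same hypothesis. The flat function of Theorem 2, with $\delta$ small enough, gives it whenever $\kappa<2\sqrt s/(s+1)$.

## 5 Examples

Both examples can be checked by hand.

**Example 5.1.** For $s=2$, put $w_j=A_jx+q_j$ and $\Sigma=w_0+w_1+w_2$. Then (1.1) is equivalent to the following equation with seven absolute values:
$$\psi:=2\Sigma-|\Sigma|+\sum_{j=0}^2|\Sigma-2w_j|-2\sum_{i<j}|w_i-w_j|=0.\tag{5.1}$$
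To verify this, consider one row and assume by symmetry that $w_0\ge w_1\ge w_2$. With $d_j=\Sigma-2w_j$ we have $d_0\le d_1\le d_2$ and
$$\tfrac12\psi=2w_2+d_0^++d_1^-+d_2^--\Sigma^- .$$
If $w_2\ge0$, then $\psi=4w_2+2(w_1+w_2-w_0)^+$, which lies between $4w_2$ and $6w_2$.

If $w_2<0$, then $d_0<0$ and $d_1\ge w_2$. For $d_2\ge0$ this gives $\frac12\psi\le w_2<0$. For $d_2<0$ it gives $\frac12\psi=3w_2+w_1-w_0<0$.

**Example 5.2.** The problem $\min\{5x+4,\ x+3,\ x+1\}=0$ has the unique solution $x_*=-4/5$, and its natural residual is strictly increasing. The residual (5.1) equals $4-2x$ on $[-1/4,0]$ and $4+4x$ on $[0,\infty)$. It therefore has a strict local minimizer at $x=0$. By Theorem 3, no other flat formula avoids spurious local minimizers on all such problems.

## 6 Conclusions

EVLCP can be written as an absolute value equation with neither auxiliary variables nor nesting, although the minimum itself has no such expression. For $s\ge2$, the least depth of a componentwise reformulation is one, and the least depth of a regular one is two. At depth one the size is exponential in $s$, and the infimum of the distortion is exactly $s$. At depth two, nearly quadratic size gives regularity and distortion arbitrarily close to one. These are structural results, and no computational advantage over the nested formula is claimed.

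Two points remain open. We have not determined the base of the exponential in Theorem 1, which lies between $2$ and $3$. We have also not decided whether distortion $s$ is attained for $s\ge2$.

## References

[1] E. Bakaev, F. Brunck, C. Hertrich, J. Stade, A. Yehudayoff, Better neural network expressivity: subdividing the simplex, *Proc. 58th ACM STOC* (2026), 500–507.

[2] F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff, Two ReLU layers is all you need, arXiv:2610.28587.

[3] R. W. Cottle, G. B. Dantzig, A generalization of the linear complementarity problem, *J. Combin. Theory* 8 (1970), 79–90.

[4] K. Garg, M. Baranwal, R. Gupta, M. Benosman, Fixed-time stable proximal dynamical system for solving MVIPs, *IEEE Trans. Automat. Control* 68 (2023).

[5] M. S. Gowda, R. Sznajder, The generalized order linear complementarity problem, *SIAM J. Matrix Anal. Appl.* 15 (1994), 779–795.

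[6] A. Griewank, J.-U. Bernt, M. Radons, T. Streubel, Solving piecewise linear equations in abs-normal form, arXiv:1701.00753.

[7] J. He, S. Vong, A new kind of modulus-based matrix splitting methods for vertical linear complementarity problems, *Appl. Math. Lett.* 134 (2022).

[8] F. Mezzadri, A modulus-based formulation for the vertical linear complementarity problem, *Numer. Algorithms* 90 (2022).

[9] A. Mukherjee, A. Basu, Lower bounds over Boolean inputs for deep neural networks with ReLU gates, arXiv:1711.03073.

[10] I. Safran, A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory, arXiv:2601.01417.

[11] I. Safran, D. Reichman, P. Valiant, How many neurons does it take to approximate the maximum?, *Proc. ACM-SIAM SODA* (2024).

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[13] D. Sun, L. Qi, On NCP-functions, *Comput. Optim. Appl.* 13 (1999), 201–220.

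[14] R. Sznajder, M. S. Gowda, Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems, *Linear Algebra Appl.* 223–224 (1995), 695–715.

[15] Y. Wei, S. Lin, C. Chen, D. Yu, D. Han, A fixed-time stable dynamical model for solving EVLCPs, arXiv:2507.20652.

[16] J. P. Zimmermann, Two hidden layers suffice: the caterpillar net, arXiv:2610.26795.
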